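\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lo}{L_{\mathrm{obs}}}
\newcommand{\Lc}{L_{\mathrm{cop}}}

\begin{document}

\title[Conditional distributions of Archimedean copulas]{On the sample size needed to estimate conditional distributions of multivariate Archimedean copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
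\maketitle

\section*{Keywords}
Archimedean copula, Markov kernel, Kendall distribution function, minimax rate, high dimension, dependence measure

\begin{abstract}
Pointwise convergence of Archimedean copulas to an Archimedean limit forces weak convergence of almost all conditional distributions. We determine how accurately these distributions can be estimated, as a function of sample size and dimension. Consider $n$ independent observations of a $d$-dimensional vector with unknown continuous marginals and unknown Archimedean copula. Under mean absolute error, the minimax risk for the conditional distribution function of one coordinate given all others is $\min\{1,\sqrt{d/n}\}$, up to powers of $\log n$. For the Markov kernel of the copula itself it is $\min\{1,d/\sqrt n\}$ up to such powers, and exactly of order $\log n/\sqrt n$ for fixed $d$. No smoothness, strictness or tail condition is imposed on the generator. One explicit rank-based construction without tuning parameters gives all upper bounds. We also show that, in fixed dimension, the conditional distributions depend on the copula with the sharp modulus $\gamma\log(1/\gamma)$ in the Prokhorov distance $\gamma$, on average over matched covariates.
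\end{abstract}

\section{Introduction}
Suppose that $(Z_1,\ldots,Z_d)$ has continuous marginals and copula $C$, and that we want to estimate the conditional distribution of $Z_d$ given $Z_1,\ldots,Z_{d-1}$ from $n$ independent observations. If only a fixed degree of smoothness is assumed, the sample size required for a given accuracy grows exponentially in $d$, already for the conditional mean (see \cite{Stone}). A parametric model for $C$ avoids this (see \cite{Noh}), but a wrong choice of the family can cause severe errors (see \cite{DVV}). The class of all Archimedean copulas lies between these extremes.

Kasper, Fuchs and Trutschnig \cite{KFT} showed that conditional distributions are unusually rigid in this class: for bivariate Archimedean copulas, pointwise convergence is equivalent to weak convergence of almost all conditional distributions. They proposed to use this for estimation without smoothing. Their theorem gives no rate, and there are reasons to expect a poor one in higher dimension. The conditional distribution involves the derivative of order $d-1$ of the inverse generator. It may be discrete, and it may vary rapidly with the covariates.

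We will show that the problem nevertheless has the difficulty of a linear regression with $d$ coefficients. Let $\mathcal R_{\mathrm{obs}}(n,d)$ be the minimax mean absolute error for the conditional distribution function of the observed variables, over all continuous marginals and all Archimedean copulas. Let $\mathcal R_{\mathrm{cop}}(n,d)$ be the corresponding quantity for the Markov kernel of $C$. Our main result (Theorems \ref{th:high} and \ref{th:lower}) says that, with an absolute constant $c$ and for all $n,d\ge2$,
\begin{align*}
\frac1c\min\Big\{1,\sqrt{\frac dn}\Big\}&\le\mathcal R_{\mathrm{obs}}(n,d)\le c\,\sqrt{\frac dn}\,\log^7n,\\
\frac1c\min\Big\{1,\frac{d\log n}{\sqrt n}\Big\}&\le\mathcal R_{\mathrm{cop}}(n,d)\le c\,\frac d{\sqrt n}\,\log^7n.
\end{align*}
Up to logarithms, $d$ observations are therefore necessary and sufficient for the conditional distributions of the data, and $d^2$ for those of the copula. For fixed $d$ the second lower bound is attained (Theorem \ref{th:fixed}).

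The two rates have a simple explanation. The model has only one univariate parameter besides the marginals, the law of a radial variable $R$. But the conditional distribution depends on the law of $\log R$ at resolution $1/d$, which amounts to $d$ unknown numbers. Our estimator moves observations along estimated level sets until they lie above the covariate value of interest. The errors made in the $d$ marginals consist of a common part and of fluctuations that add up like $\sqrt d$. The common part cancels if the covariate value is transformed in the same way as the sample. On the copula scale it does not cancel, and it adds up like $d$.

The qualitative result of \cite{KFT} was extended to all dimensions in \cite{KDT,Kasper}, and to bivariate Archimax copulas, together with consistent estimators, in \cite{DT}. Estimation of the generator through the Kendall distribution goes back to \cite{GR,GNZ}; identifiability in dimension $d\ge4$ was settled in \cite{Dietrich}. For general bivariate copulas with Lipschitz kernels, \cite{AW} obtains the rate $n^{-1/3}$ in the metric $D_1$ of \cite{T11}. We know of no published rate for the Markov kernels of the full Archimedean class. We build on the radial representation of \cite{MN} and on the generator estimate of \cite{GR}. The risk sets used below are borrowed from the analysis of truncated data (see \cite{Woodroofe}), and the lower bounds use the methods of Le Cam and Assouad (see \cite{Tsybakov}).

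Section 2 fixes the notation. Section 3 proves a quantitative form of the convergence theorem of \cite{KFT} in every dimension. Section 4 introduces the estimator and treats fixed dimension, and Section 5 treats growing dimension. Section 6 contains the lower bounds, and Section 7 consequences for two dependence measures.

\section{Notation and preliminaries}
Throughout, $d\ge2$ and $k=d-1$. The letter $c$ denotes positive absolute constants which may change from line to line. Constants in $O(\cdot)$ are absolute too.

A \emph{generator} is a convex, strictly decreasing function $\varphi:(0,1]\to[0,\infty)$ with $\varphi(1)=0$. We write $\varphi'$ for its right-hand derivative and $\psi$ for its pseudoinverse, and set $\varphi=\infty$ on $(-\infty,0]$ and $\varphi=0$ on $[1,\infty)$. For a tuple $\ba$ let $\sigma(\ba)=\sum_j\varphi(a_j)$, and let $\ba+\delta$ be the tuple with entries $a_j+\delta$. The class $\mathcal C^d_{ar}$ consists of all $d$-dimensional copulas of the form $C=\psi\circ\sigma$. Multiplying $\varphi$ by a constant does not change $C$.

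Let $(U_1,\ldots,U_d)\sim C\in\mathcal C_{ar}^d$, $X_j=\varphi(U_j)$ and $R=X_1+\dots+X_d$. According to \cite{MN}, the vector $(X_1,\ldots,X_d)/R$ is uniform on the unit simplex and independent of $R$, the joint survival function of the $X_j$ is $\psi(x_1+\dots+x_d)$, and
\begin{equation}\label{eq:will}
\psi(x)=\EE(1-x/R)_+^k .
\end{equation}
Every law on $(0,\infty)$ occurs as the law of $R$. Moreover, every smooth $\psi$ with $\psi(0)=1$, $\psi(\infty)=0$ and $(-1)^j\psi^{(j)}>0$ for $j\le d$ induces an element of $\mathcal C^d_{ar}$.

Put $\bU=(U_1,\ldots,U_k)$ and $Y=X_1+\dots+X_k$. Then $\mathbf S=(X_1,\ldots,X_k)/Y$ is uniform on the unit simplex of $\mathbb R^k$ and independent of $Y$, and for $t>0$ and $i\ne j$
\begin{equation}\label{eq:ratio}
\PP(X_d>tY)=(1+t)^{-k},\qquad \PP(X_i<tX_j)\le t .
\end{equation}
For $\bu\in(0,1)^k$ and $v\in(0,1)$ we always write $x_j=\varphi(u_j)$, $y=\sigma(\bu)$ and $z=\varphi(v)$. Given $R$, the vector $(X_1,\ldots,X_k)$ is uniform on a solid simplex. Hence it has density $f(y)$, where $f(y)=k!\,\EE(R^{-k};R\ge y)$ is non-increasing, and the \emph{Markov kernel} of $C$ is
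\[
K_C(\bu,[0,v])=\PP(U_d\le v\mid \bU=\bu)=f(y+z)/f(y)
\]
(compare \cite{KDT}). We will use this formula in a form containing only probabilities. For $q\ge0$ set $Y_q=Y+(X_d-q)_+$. Since $\PP(Y<y\mid R)=(y/R)^k$ for $y\le R$,
\begin{equation}\label{eq:N}
\begin{gathered}
N_q(y):=\PP(Y<y\le Y_q)=\PP(Y<y,\ R\ge y+q)=y^kf(y+q)/k!,\\
K_C(\bu,[0,v])=N_z(y)/N_0(y).
\end{gathered}
\end{equation}
Notice that $\int_0^\infty N_q(y)\,k\dd y/y=\psi(q)$. If $\tilde K\in[0,1]$ and $\tilde N_z=\tilde K\tilde N_0$, then
\begin{equation}\label{eq:quot}
N_0(y)\,|\tilde K-K_C(\bu,[0,v])|\le|\tilde N_0-N_0(y)|+|\tilde N_z-N_z(y)|.
\end{equation}

Let $\mu$ be the law of $\bU$, and $\nu$ the measure on $(0,1)^k$ with density $k!\,y^{-k}\prod_j|\varphi'(u_j)|$, so that $\mathrm d\mu=N_0(y)\dd\nu$. In the coordinates $y$ and $(x_1,\ldots,x_k)/y$, the measure $\nu$ is a restriction of the product of $k\dd y/y$ and the uniform distribution on the simplex. For $M>1$ put
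\begin{equation}\label{eq:window}
\Omega_{v,M}=\{\bu: z/M\le x_j\le zM\text{ for all }j\};\qquad\text{then }\ \nu(\Omega_{v,M})\le k\log(kM^2).
\end{equation}

Finally, the bivariate \emph{Kendall distribution function} $F$ of a generator is the distribution function of $W=\psi(X_1+X_2)$. By \cite{GR},
\begin{equation}\label{eq:beta}
\beta(t):=F(t)-t=\PP(W\le t<U_1)=\varphi(t)/|\varphi'(t)|,\qquad 0<t<1 .
\end{equation}
In particular $0<\beta\le1$, and $\beta(\psi(x))/x$ is the density of $X_1$ on $(0,\varphi(0+))$.

\section{Level sets and stability of conditional distributions}
The main result of this section bounds the distance of conditional distributions by the Prokhorov distance of the joint distributions, taken with respect to the maximum norm.

\begin{Th}\label{th:stab}
Suppose that $C,\tilde C\in\mathcal C^d_{ar}$ have Prokhorov distance at most $\gamma\in(0,\frac12]$. Let $(\bU,\bU')$ be any coupling of the laws of their first $k$ coordinates. Then for every $v\in(0,1)$
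\[
\EE\big(|K_C(\bU,[0,v])-K_{\tilde C}(\bU',[0,v])|\,;\ \|\bU-\bU'\|_\infty\le\gamma\big)\le c\,d^3\gamma\log(1/\gamma).
\]
\end{Th}

For $d=2$ we may take $\bU'=\bU$ and get $D_1(C,\tilde C)\le c\gamma\log(1/\gamma)$. The order in $\gamma$ is optimal for every $d$, see Remark \ref{rem:sharp}.

The proof rests on two lemmata. Call generators $\varphi,\tilde\varphi$ \emph{$\eps$-close} if $F(t)\le\tilde F(t+\eps)+\eps$ and $\tilde F(t)\le F(t+\eps)+\eps$ for all $t$. The ratio of two such generators may vary over an arbitrarily large range. Their level sets, however, are uniformly close.

\begin{Lemma}\label{lem:order}
Let $\varphi,\tilde\varphi$ be $\eps$-close and $\delta=10d\eps$. Let $\ba,\bb,\tilde\ba,\tilde\bb$ be non-empty tuples of at most $d$ elements of $(0,1)$ with $\|\tilde\ba-\ba\|_\infty\le\eps$ and $\|\tilde\bb-\bb\|_\infty\le\eps$. Then
\[
\tilde\sigma(\tilde\ba)\le\tilde\sigma(\tilde\bb)\quad\text{implies}\quad\sigma(\ba+\delta)<\sigma(\bb-\delta).
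\]
\end{Lemma}
\begin{proof}
Denote the generators by $\varphi_1,\varphi_2$, in either order. For $\eps<w\le u<1$ put $r_i=\varphi_i(u)/\varphi_i(w)$. We first show that
\begin{equation}\label{eq:loclin}
|r_1-r_2|\le4\eps/\beta_2(w-\eps).
\end{equation}
Suppose that $r_1<r_2$. On $[1,1/r_2]$ the Lipschitz functions $g_i(s)=\psi_i(s\varphi_i(u))$ satisfy $sg_i'=g_i-F_i(g_i)$ almost everywhere. Where $g=g_1-g_2$ exceeds $\eps$, we have $F_2(g_2)\le F_1(g_1)+\eps$, hence $sg'\le g+\eps$, so $(g+\eps)/s$ does not increase. Since $g(1)=0$, it follows that $g(s)\le2\eps s$. At $s=1/r_2$ we have $g_2=w$, and $g_1\ge w+(1-r_1/r_2)\beta_1(w)$ by convexity of $\psi_1$. Thus $r_2-r_1\le2\eps/\beta_1(w)$. By symmetry, in all cases
\[
|r_1-r_2|\le\max_i\min\Big\{1,\frac{2\eps}{\beta_i(w)}\Big\}\le\max_i\frac{4\eps}{\beta_i(w)+2\eps}.
\]
As $\beta_2(w-\eps)\le\beta_i(w)+2\eps$ for $i=1,2$, this proves \eqref{eq:loclin}.

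Next let $\delta_0=9d\eps$. We claim that the inequalities
\begin{equation}\label{eq:both}
\sigma_2(\ba)\le\sigma_2(\bb+\delta_0),\qquad\sigma_1(\bb)\le\sigma_1(\ba+\delta_0)
\end{equation}
cannot both hold. By symmetry assume that $a_1$ is the smallest of all entries, and put $w=a_1+\delta_0$. If $w\ge1$, the first inequality fails. Otherwise normalize $\varphi_1(w)=\varphi_2(w)=1$. By \eqref{eq:loclin}, $|\varphi_1-\varphi_2|\le\kappa:=4\eps/\beta_2(w-\eps)$ on $[w,\infty)$, while convexity gives
\[
\varphi_2(a_1)-\varphi_2(w)\ge(\delta_0-\eps)|\varphi_2'(w-\eps)|\ge(\delta_0-\eps)/\beta_2(w-\eps)>2d\kappa .
\]
The second inequality in \eqref{eq:both} now yields
\[
\sigma_2(\ba)>\sigma_2(\ba+\delta_0)+2d\kappa\ge\sigma_1(\ba+\delta_0)+d\kappa\ge\sigma_1(\bb+\delta_0)+d\kappa\ge\sigma_2(\bb+\delta_0),
\]
which proves the claim. Applying it to $\tilde\ba$ and $\tilde\bb-\delta_0$ gives $\sigma(\tilde\ba+\delta_0)<\sigma(\tilde\bb-\delta_0)$; this is trivial if $\tilde\bb-\delta_0$ has a non-positive entry. Monotonicity completes the proof.
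\end{proof}

Fix $v$, and let $q\in\{0,z\}$ index the denominator and the numerator in \eqref{eq:N}. Put
\[
y^\pm=\sigma(\bu\mp\delta),\quad Y^\pm=\sigma(\bU\mp\delta),\quad X_d^\pm=\varphi(U_d\mp\delta),\quad z^\pm=\varphi(v\mp\delta),
\]
and $Y_t^\pm=Y^\pm+(X^\pm_d-t)_+$, where the positive part is $0$ for $t=\infty$. A tilde on $y,z,Y,R$ or $Y_q$ means that $\varphi$ is replaced by an $\eps$-close generator $\tilde\varphi$, and each argument by a point of $(0,1)$ at distance at most $\eps$. For $q=0$ set $q^\pm=\tilde q=0$. Let $\mathcal E_q(\bu)$ be the event that $[y^-,y^+]$ meets $[Y^-,Y^+]$ or $[Y^-_{q^+},Y^+_{q^-}]$.

\begin{Lemma}\label{lem:overlap}
Let $\delta=10d\eps$ and $q\in\{0,z\}$.
\begin{enumerate}
\item[(i)] If $\one\{\tilde Y<\tilde y\le\tilde Y_q\}\ne\one\{Y<y\le Y_q\}$, then $\mathcal E_q(\bu)$ occurs.
\item[(ii)] If $M\ge\max\{d,1/\delta\}$, then
\[
\int_{\Omega_{v,M}}\min\Big\{1,\frac{\PP(\mathcal E_q(\bu))}{N_0(y)}\Big\}\dd\mu(\bu)\le c\,d^2\delta\log M .
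\]
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) If exactly one of $\tilde Y<\tilde y$ and $Y<y$ holds, Lemma \ref{lem:order} gives $Y^-\le y^+$ and $y^-\le Y^+$. Otherwise both hold, and exactly one of $\tilde y+\tilde q\le\tilde R$ and $y+q\le R$ does. The same lemma gives $y^-+q^-\le Y^++X_d^+$ and $Y^-+X_d^-\le y^++q^+$. Together with $Y^-\le y^+$ this implies $y^-\le Y^+_{q^-}$ and $Y^-_{q^+}\le y^+$.

(ii) We may assume $\delta<1$. Set
\begin{align*}
V(s)&=\PP(Y^-\le s\le Y^+)+\PP(Y^-_{q^+}\le s\le Y^+_{q^-}),\\
Q_t(\bu)&=\big((y^+)^kf(y^-+t)-(y^-)^kf(y^++t)\big)/k! .
\end{align*}
On $\mathcal E_q(\bu)$, either one of the two random intervals contains $y^-$ or $y^+$, or one of $Y,Y_q$ lies in $(y^-,y^+)$. Monotonicity of $f$ gives $\PP(y^-\le Y<y^+)\le Q_0$. Conditioning on $R$ as in \eqref{eq:N} gives $\PP(Y<y^-<Y_q<y^+)\le Q_q$. Hence
\begin{equation}\label{eq:split}
\PP(\mathcal E_q(\bu))\le V(y^-)+V(y^+)+Q_0(\bu)+Q_q(\bu).
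\end{equation}

We first show that, for $\alpha=z/M$ and $\omega=kzM$,
\begin{equation}\label{eq:V}
\int_\alpha^\omega V(s)\,\frac{k\dd s}s\le c\,d^2\delta\log M .
\end{equation}
The interval $[Y_{q^+},Y_{q^-}]$ contributes at most $\psi(q^-)-\psi(q^+)\le2\delta$. The rest is covered by three intervals of the form $[\sum_j\xi_j(U_j+\delta),\sum_j\xi_j(U_j-\delta)]$ with non-increasing functions $\xi_1,\ldots,\xi_d\ge0$. Let $\bar\xi_j$ be the projection of $\xi_j$ onto $[\alpha\delta,\omega]$. The part of such an interval inside $[\alpha,\omega]$ has $\mathrm ds/s$-measure at most
\[
\log(1+d\delta)+\log\frac{\sum_j\bar\xi_j(U_j-\delta)}{\sum_j\bar\xi_j(U_j+\delta)}\le d\delta+\sum_j\log\frac{\bar\xi_j(U_j-\delta)}{\bar\xi_j(U_j+\delta)} .
\]
For non-increasing $\chi$, the integral of $\chi(t-\delta)-\chi(t+\delta)$ over an interval telescopes and is at most $2\delta$ times the oscillation of $\chi$. As $U_j$ is uniform, each summand on the right has mean at most $2\delta\log(kM^2/\delta)\le8\delta\log M$. This proves \eqref{eq:V}.

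The set $\Omega_{v,M}$ is the $k$-th power of an interval with endpoints $t_0<t_1$. Replacing it by $J^k$, where $J=(t_0+2\delta,t_1-\delta)$, costs at most $3k\delta$. On $(t_0+\delta,t_1)$ we have $z/M\le\varphi\le|\varphi'|\le zM/\delta$, by \eqref{eq:beta} and convexity. For $\chi=k\log\varphi+\log|\varphi'|$ and $h(t)=\chi(t-\delta)-\chi(t+\delta)$, telescoping therefore gives $\int_Jh\le ck\delta\log M$. On $J^k$ put
\[
p^\pm=\prod_j|\varphi'(u_j\mp\delta)|,\qquad\theta(\bu)=\Big(\frac{y^-}{y^+}\Big)^k\frac{p^-}{p^+}\in(0,1].
\]
Then $1-\theta\le-\log\theta\le\sum_jh(u_j)$. Using $\min\{1,s\}\le1-\theta+\theta s$, the integral in (ii) over $J^k$ is at most
\[
k\int_Jh+\int_{J^k}\theta\,\PP(\mathcal E_q(\bu))\dd\nu .
\]
The density of $\theta\dd\nu$ is at most $k!\,(y^+)^{-k}p^-$, which is at most the density of $\nu$ at either of the points $\bu\pm\delta$. After a translation, the terms $V(y^\pm)$ in \eqref{eq:split} are thus bounded by \eqref{eq:V}. For the other two terms, translation gives
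\begin{align*}
\int_{J^k}\theta Q_t\dd\nu&\le\int_{J^k}\big(f(y^-+t)p^--\theta f(y^++t)p^+\big)\dd\bu\\
&=\PP(\bU-\delta\in J^k,X_d\ge t)-\EE\big(\theta(\bU+\delta);\,\bU+\delta\in J^k,X_d\ge t\big)\\
&\le2k\delta+k\int_Jh .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stab}]
We may assume $d\gamma\le1$. By Strassen's theorem \cite{Strassen}, $C$ and $\tilde C$ have a coupling in which the two vectors are within distance $\gamma$ with probability at least $1-\gamma$. So the bivariate marginal copulas differ by at most $3\gamma$, and the generators are $\eps$-close for $\eps=5\gamma$. Let $M=\gamma^{-2}$. For $\|\bu-\bu'\|_\infty\le\gamma$, Lemma \ref{lem:overlap}(i) and \eqref{eq:quot} give
\[
N_0(y)\,|K_{\tilde C}(\bu',[0,v])-K_C(\bu,[0,v])|\le\PP(\mathcal E_0(\bu))+\PP(\mathcal E_z(\bu))+2\gamma .
\]
Lemma \ref{lem:overlap}(ii) and \eqref{eq:window} thus bound the contribution of $\{\bU\in\Omega_{v,M}\}$ as required.

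On $\{U_1>\psi(\gamma z)\}$ we bound the difference of the kernels by their sum. By \eqref{eq:ratio} the first contributes at most $\PP(U_1>\psi(\gamma z),U_d\le v)\le\gamma$. The second contributes at most $5\gamma$, since the bivariate marginals are $3\gamma$-close. The event $\{U_1<\psi(z/\gamma)\}$ is treated alike, with $1-K$ in place of $K$. The remaining part of $\{\bU\notin\Omega_{v,M}\}$ has probability at most $2k\gamma$, again by \eqref{eq:ratio}.
\end{proof}

\section{Estimation in fixed dimension}
Suppose that $(Z_1,\ldots,Z_d)$ has continuous marginal distribution functions $H_j$ and copula $C\in\mathcal C_{ar}^d$, and let $(Z_{i1},\ldots,Z_{id})$, $i\le n$, be independent copies, $n\ge2$. Write $\mathbf Z=(Z_1,\ldots,Z_k)$. For estimators $\hat P$ of the conditional distribution function and $\hat K$ of the Markov kernel we consider the losses
\begin{align*}
\Lo&=\iint|\hat P(t\mid\mathbf z)-\PP(Z_d\le t\mid\mathbf Z=\mathbf z)|\dd\PP^{\mathbf Z}(\mathbf z)\dd H_d(t),\\
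\Lc&=\iint|\hat K(\bu,[0,v])-K_C(\bu,[0,v])|\dd\mu(\bu)\dd v .
\end{align*}
For $d=2$ the second one is the metric $D_1$. The minimax risks $\mathcal R_{\mathrm{obs}}(n,d)$ and $\mathcal R_{\mathrm{cop}}(n,d)$ are the infima, over all estimators, of the supremum of the expected loss over all such $C,H_1,\ldots,H_d$.

We use the first $m=\lfloor n/2\rfloor$ observations to estimate marginals and generator. Put
\[
\hat H_j(t)=\frac{1+\#\{l\le m:Z_{lj}\le t\}}{m+2},\qquad\hat W_i=\frac{\#\{l\le m:Z_{l1}<Z_{i1},Z_{l2}<Z_{i2}\}}{m+1},
\]
and $\hat U_{ij}=\hat H_j(Z_{ij})$ for all $i\le n$. Let $\hat F$ be the empirical distribution function of $\hat W_1,\ldots,\hat W_m$ and, following \cite{GR,GNZ},
\[
\hat\beta(t)=\hat F(t)-t,\qquad\hat\varphi(u)=\exp\Big(-\int_{1/2}^u\frac{\mathrm dt}{\hat\beta(t)}\Big).
\]
The $j$-th smallest $\hat W_i$ is at most $(j-1)/(m+1)$, so $\hat F(t-)>t$ on $(0,1)$. The slope $|\hat\varphi'|=\hat\varphi/\hat\beta$ is constant between the jumps of $\hat F$ and drops at each jump. Hence $\hat\varphi$ is a piecewise linear generator with Kendall distribution function $\hat F$. It need not generate a $d$-dimensional copula.

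\begin{Def}\label{def:est}
For $\bu\in(0,1)^k$ and $i>m$ let $\hat Y_i=\sum_{j\le k}\hat\varphi(\hat U_{ij})$ and $\hat R_i=\hat Y_i+\hat\varphi(\hat U_{id})$. Take the points
\[
\hat\psi\big(\hat R_i-\hat\sigma(\bu)\big)\qquad\text{for those }i>m\text{ with }\hat Y_i<\hat\sigma(\bu)\le\hat R_i,
\]
or the single point $u_1$ if there is no such $i$. Project them onto $[v_*(u_1),v^*(u_1)]$, where
\begin{align*}
v_*(u)&=\min\big(\{u\}\cup\{\hat U_{id}:i\le m,\ \hat U_{i1}\ge u\}\big),\\
v^*(u)&=\max\big(\{u\}\cup\{\hat U_{id}:i\le m,\ \hat U_{i1}\le u\}\big).
\end{align*}
Let $\hat K(\bu,\cdot)$ be the empirical distribution of the projected points, and set
\[
\hat P(t\mid\mathbf z)=\hat K\big((\hat H_1(z_1),\ldots,\hat H_k(z_k)),[0,\hat H_d(t)]\big).
\]
\end{Def}

\begin{Th}\label{th:fixed}
For all $n,d\ge2$, all continuous marginals and all $C\in\mathcal C^d_{ar}$, these estimators satisfy
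\[
\EE\Lo+\EE\Lc\le c\,d^{7/2}\,\frac{\log n}{\sqrt n}.
\]
\end{Th}

Both losses are at most $1$, so in this section and the next we may assume $d\le n$. Let $U_{ij}=H_j(Z_{ij})$, and define $X_{ij}$ and $W_i$ accordingly. Almost surely $\hat H_j=G_j\circ H_j$, where $G_j(u)=(1+\#\{l\le m:U_{lj}\le u\})/(m+2)$.

Let $\PP_m$ be the empirical measure of the first half. By a \emph{rectangle} we mean an event of the form that one of the $d$ pairs $(U_1,W),(U_1,U_2),\ldots,(U_1,U_d)$ lies in a product of two intervals. Let $\eps$ be $2/m$ plus the supremum of $|\PP_m-\PP|$ over all rectangles. For a single pair, the squared supremum has mean at most $c/m$ whatever the distribution (see \cite{Kiefer}). Hence
\begin{equation}\label{eq:eps}
\EE\eps\le c\sqrt{d/n}.
\end{equation}
We have $|G_j(u)-u|\le\eps$, and $|\hat W_i-W_i|\le\eps$ for $i\le m$. It follows that $\varphi$ and $\hat\varphi$ are $\eps$-close.

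We treat both losses at once by putting $\hat\bu=(G_j(u_j))_{j\le k}$ for $\Lo$ and $\hat\bu=\bu$ for $\Lc$. In both cases let $\hat y=\hat\sigma(\hat\bu)$, $\hat v=G_d(v)$ and $\hat z=\hat\varphi(\hat v)$, and let $\hat q=0$ for $q=0$. With the non-decreasing maps $T_j=\hat\varphi\circ G_j\circ\psi$, a new observation yields
\[
\hat Y=\sum_{j\le k}T_j(X_j),\qquad\hat Y_q=\hat Y+(T_d(X_d)-\hat q)_+ .
\]
Let $\Delta_q(\bu)$ be the probability, given the first half, that $\one\{\hat Y<\hat y\le\hat Y_q\}\ne\one\{Y<y\le Y_q\}$.

\begin{Lemma}\label{lem:red}
For either loss $L$,
\[
\EE L\le c\sqrt{\frac{d\log n}n}+\sup_v\sum_{q\in\{0,z\}}\EE\int_{\Omega_{v,n^4}}\min\Big\{1,\frac{\Delta_q(\bu)}{N_0(y)}\Big\}\dd\mu(\bu).
\]
\end{Lemma}
\begin{proof}
By monotonicity, replacing $\hat K(\bu,[0,v])$ by $\hat K(\bu,[0,\hat v])$ changes $\Lc$ by at most $2\eps$. So it suffices to bound the mean of $\int|\hat K(\hat\bu,[0,\hat v])-K_C(\bu,[0,v])|\dd\mu$ for fixed $v$. Notice that for $i\le m$ the relations $\hat U_{id}\le\hat v$ and $U_{id}\le v$ are equivalent.

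The estimate equals $0$ if $u_1$ lies in $A_0=\{u_1:\hat v<v_*(\hat u_1)\}$, and $1$ if $u_1$ lies in $A_1=\{u_1:\hat v\ge v^*(\hat u_1)\}$. For $u\in A_0$ we have $\PP_m(U_1\ge u+2\eps,U_d\le v)=0$. Letting $u$ approach $\inf A_0$ shows that the contribution $\PP(U_1\in A_0,U_d\le v)$ of $A_0$ is at most $3\eps$. The same bound holds for $A_1$.

By \eqref{eq:ratio}, with probability at least $1-1/n$ all ratios $X_{id}/X_{i1}$, $i\le m$, lie in $[n^{-2},n^2]$. In this case $u_1>\psi(z/n^2)+2\eps$ implies $u_1\in A_0$, and $u_1<\psi(zn^2)-2\eps$ implies $u_1\in A_1$. Using \eqref{eq:ratio} again, the points $\bu\notin\Omega_{v,n^4}$ with $u_1\notin A_0\cup A_1$ then have $\mu$-measure at most $4\eps+2k/n^2$.

For $u_1\notin A_0\cup A_1$ the projection has no effect. So \eqref{eq:quot} applies to the relative frequencies $\hat N_q$ of $\{\hat Y<\hat y\le\hat Y_q\}$ in the second half. Given the first half, $|\hat N_q-N_q(y)|$ has mean at most $\Delta_q+\sqrt{2N_0(y)/n}$. Finally, the Cauchy--Schwarz inequality and \eqref{eq:window} give
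\[
\int_{\Omega_{v,n^4}}N_0^{-1/2}\dd\mu\le\nu(\Omega_{v,n^4})^{1/2}\le3\sqrt{k\log n},
\]
and \eqref{eq:eps} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
Given the first half, Lemma \ref{lem:overlap} with $M=n^4$ bounds each integral in Lemma \ref{lem:red} by $cd^3\eps\log n$. Now use \eqref{eq:eps}.
\end{proof}

\section{Estimation in growing dimension}
We now improve the dependence on $d$ to the optimal power.

\begin{Th}\label{th:high}
For all $n,d\ge2$, all continuous marginals and all $C\in\mathcal C^d_{ar}$, the estimators of Definition \ref{def:est} satisfy
\[
\EE\Lo\le c\sqrt{\frac dn}\,\log^7n,\qquad\EE\Lc\le c\,\frac d{\sqrt n}\,\log^7n .
\]
\end{Th}

Let $\ell=\log n$. We apply the relative deviation inequalities of Vapnik and Chervonenkis (see \cite[Theorem 5.1]{BBL}) to each of the $d\le n$ pairs. They show that for $a=c\sqrt{\ell/n}$, with $c$ large enough, the event $\mathcal G$ that
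\begin{equation}\label{eq:VC}
|\PP_m(A)-\PP(A)|\le a\sqrt{\PP(A)}+a^2\qquad\text{for all rectangles }A
\end{equation}
has probability at least $1-1/n$. We take $c$ so large that $a^2\ge1/m$, and put $\rho=a\sqrt k$.

If $k<100\ell^2$, Theorem \ref{th:high} follows from Theorem \ref{th:fixed}. It is trivial if $\rho\ell^6>1$ or if $n$ is bounded. In the rest of this section we therefore assume that $n$ exceeds a large absolute constant, that
\begin{equation}\label{eq:regime}
100\ell^2\le k\le n,\qquad\rho\ell^6\le1,
\end{equation}
and that the first half of the sample is fixed and belongs to $\mathcal G$.

The first lemma says that the maps $T_j$ are nearly linear, with an error governed by the local amount of data. Let $T_0=\hat\varphi\circ\psi$ and $\beta(0)=0$.

\begin{Lemma}\label{lem:lin}
There is an absolute constant $c_1$ such that for $1\le j\le d$ the following holds.
\begin{enumerate}
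\item[(i)] If $|\log(x/x')|\le\ell$ and $\beta\circ\psi\ge\beta_0\ge c_1\ell^2a^2$ between $x$ and $x'$, then
\[
\Big|\log\frac{T_j(x)}x-\log\frac{T_1(x')}{x'}\Big|\le\frac{c\,\ell^2a}{\sqrt{\beta_0}} .
\]
\item[(ii)] If $\beta(\psi(x))\ge c_1\ell a$, then $|T_0(x)-T_j(x)|\le c\,a\,T_j(x)/\beta(\psi(x))$.
\end{enumerate}
\end{Lemma}
\begin{proof}
\emph{Step 1: regularity of $\beta$.} By \eqref{eq:will}, with $s=x/R$,
\[
\beta(\psi(x))=\EE\,ks(1-s)_+^{k-1},\qquad x^2\psi''(x)=\EE\,k(k-1)s^2(1-s)_+^{k-2}.
\]
Distinguishing $s\le10\ell/k$ from $s>10\ell/k$ gives $x^2\psi''(x)\le20\ell\beta(\psi(x))+1/n$. The function $F$ is continuous, and $F'(\psi(x))=x^2\psi''(x)/\beta(\psi(x))$. Hence
\begin{equation}\label{eq:lip}
|\beta'|\le20\ell\ \text{ wherever }\beta\ge1/n,\qquad\PP(W\in I)\le21\ell|I|+1/n
\end{equation}
for every interval $I$.

\emph{Step 2: accuracy of $\hat\beta$.} Let $\beta(t)\ge a^2$ and $s\in(0,1)$. We show that
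\begin{equation}\label{eq:betahat}
|\hat\beta(s)-\beta(t)|\le c\,\ell\,r,\qquad\text{where }r=|s-G_1(t)|+a\sqrt{\beta(t)} .
\end{equation}
Let $i\le m$ and $h=|W_i-t|$. Up to $O(a^2)$, the difference $\hat W_i-G_1(W_i)$ equals
\[
\PP_m(W_i<U_1<U_{i1},\,U_2<U_{i2})-\PP_m(U_1\le W_i,\,U_2\ge U_{i2}).
\]
These two rectangles have the same $\PP$-measure. It is at most $\beta(t)+h$, because $w\mapsto\PP(U_1\le w<U_2)$ is $1$-Lipschitz and bounded by $\beta$. Applying \eqref{eq:VC} to them and to the interval between $t$ and $W_i$ gives
\[
|(\hat W_i-s)-(W_i-t)|\le r+ca\sqrt{\beta(t)+h}\le h/2+cr .
\]
So $\one\{\hat W_i\le s\}\ne\one\{W_i\le t\}$ forces $h\le cr$. By \eqref{eq:VC} and \eqref{eq:lip}, this implies $|\hat F(s)-\PP_m(W\le t)|\le c\ell r$. Moreover
\[
\PP_m(W\le t)=\PP_m(U_1\le t)+\PP_m(W\le t<U_1)=s+\beta(t)+O(r),
\]
and \eqref{eq:betahat} follows.

\emph{Step 3: change of coordinate.} Let $t=\psi(x)$. The rectangles $\{U_j\le t<U_1\}$ and $\{U_1\le t<U_j\}$ have equal measure, at most $\beta(t)$. Thus $|G_j(t)-G_1(t)|\le ca\sqrt{\beta(t)}$. If $\beta(t)\ge c_1\ell^2a^2$ with $c_1$ large, \eqref{eq:betahat} gives $\hat\beta\ge\beta(t)/2$ between these two points, so
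\begin{equation}\label{eq:Tj}
|\log T_j(x)-\log T_1(x)|\le ca/\sqrt{\beta(t)} .
\end{equation}
Likewise $|G_j(t)-t|\le ca$, and $\hat\beta\ge\beta(t)/2$ between $t$ and $G_j(t)$ if $\beta(t)\ge c_1\ell a$. This proves (ii).

\emph{Step 4: integration.} Consider an interval $[w,u]$ with $\log(\varphi(w)/\varphi(u))\le1/\ell$ on which $\beta\ge c_1\ell^2a^2$. By \eqref{eq:beta} and \eqref{eq:lip}, the total variation of $\log\beta$ on it is at most $20$, and $u-w\le c\beta(w)$. Applying \eqref{eq:betahat} at each jump point of $G_1$ gives
\[
\log\frac{\hat\varphi(G_1(w))}{\hat\varphi(G_1(u))}=\int_{G_1(w)}^{G_1(u)}\frac{\mathrm ds}{\hat\beta(s)}=\Big(1+O\Big(\frac{\ell a}{\sqrt{\beta(w)}}\Big)\Big)\int_{(w,u]}\frac{\mathrm dG_1}\beta .
\]
By \eqref{eq:VC}, the increments of $G_1(t)-t$ on $[w,u]$ are $O(a\sqrt{\beta(w)})$. Integration by parts shows that the last integral is $\log(\varphi(w)/\varphi(u))+O(a/\sqrt{\beta(w)})$. Hence $\log(T_1(x)/x)$ changes by $O(a/\sqrt{\beta(w)})$ between $\varphi(u)$ and $\varphi(w)$. Summing over at most $\ell^2+1$ such intervals and adding \eqref{eq:Tj} proves (i).
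\end{proof}

The cancellation between coordinates comes from the following known inequality. We include the usual polynomial argument (compare \cite{CCL}).

\begin{Lemma}\label{lem:var}
For bounded measurable $e_1,\ldots,e_k$ we have $\operatorname{Var}\sum_je_j(S_j)\le2\sum_j\EE e_j(S_j)^2$.
\end{Lemma}
\begin{proof}
We have $S_2=(1-S_1)B$ with $B\sim\mathrm{Beta}(1,k-2)$ independent of $S_1$. The self-adjoint operator $e\mapsto\EE(e(S_2)\mid S_1)$ therefore preserves the degree of polynomials. So the orthogonal polynomials form a basis of eigenfunctions, with eigenvalues $(-1)^i\,\EE B^i$. All correlations between functions of different coordinates are thus at most $\EE B=1/(k-1)$ in absolute value.
\end{proof}

We can now bound the error on a thin shell of covariate values.

\begin{Lemma}\label{lem:shell}
Let $s>0$, $I=[s,se^{1/\ell}]$, $v\in(0,1)$ and $q\in\{0,z\}$. Then
\[
\int_{\{y\in I\}}\min\Big\{1,\frac{\Delta_q}{N_0}\Big\}\dd\mu\le\begin{cases}c\,\ell^4\rho&\text{for }\Lo,\\ c\,\ell^4\rho+c\,\ell^2ka&\text{for }\Lc.\end{cases}
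\]
\end{Lemma}
\begin{proof}
Rescale $\varphi$ so that $s=k$, and then $\hat\varphi$ so that $T_1(1)=1$. On $I$ the radial part $k\dd y/y$ of $\nu$ is then at most Lebesgue measure. Let
\[
I^*=[y_0,y_1]=[ke^{-1/\ell},ke^{2/\ell}],\qquad g=\PP(Y\in I^*),\qquad h=k/(2\ell)\ge50\ell .
\]
Then $\nu(y\in I)\le2h$, and $I$ has distance at least $h$ from $y_0$ and $y_1$. The integral is at most $g$, so we may assume $g\ge\ell^3\rho$. With a large absolute constant $c_2$ put
\[
\eta=c_2\ell^2a/\sqrt g,\qquad x_0=2\log(1/\eta),\qquad\tau=\eta\ell\sqrt k .
\]
These quantities satisfy
\begin{equation}\label{eq:tau}
g\tau\le c\,\ell^3\rho,\qquad\tau^2\le c\,\ell^3\rho .
\end{equation}
By \eqref{eq:regime}, $\tau$ is therefore as small as we wish. Since $\eta\ge n^{-1/2}$, we have $1\le x_0\le\ell$.

\emph{Step 1: linearization.} For $y\in I^*$ the variable $yS_1$ has density $p_y(x)=\frac{k-1}y(1-\frac xy)^{k-2}$. For $0<x\le\ell$, the relations $k/y=1+O(1/\ell)$ and $x^2\le k$ give
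\begin{equation}\label{eq:exp}
\begin{gathered}
e^{-x}/c\le p_y(x)\le ce^{-x},\qquad\PP(yS_1>x)\le ce^{-x},\\
\EE(yS_1;yS_1>x)\le c\ell e^{-x},\qquad\PP(Y\le y_1,X_d>x)\le ce^{-x},
\end{gathered}
\end{equation}
the last bound by \eqref{eq:ratio}. In particular $\beta(\psi(x))\ge g\,xe^{-x}/c$. The function $xe^{-x}$ is unimodal with mode $1$, and it is at least $\eta^2$ on $[\eta,x_0]$. On this interval Lemma \ref{lem:lin}(i) with $x'=1$ thus gives $|\log(T_j(x)/x)|\le\eta e^{x/2}/\sqrt x\le1$. Using monotonicity for $x<\eta$, we obtain
\begin{equation}\label{eq:T}
|T_j(x)-x|\le3\eta\sqrt\ell\,e^{x/2},\qquad T_j(x)\le3\max\{x,\eta\},\qquad0<x\le x_0 .
\end{equation}
Let $e_j(x)=(T_j(x)-x)\one\{x\le x_0\}$ and, for $y\in I^*$,
\[
b(y)=\sum_{j\le k}\EE e_j(yS_j),\qquad\Xi(y)=\sum_{j\le k}e_j(yS_j)-b(y).
\]
Lemma \ref{lem:var}, \eqref{eq:exp} and \eqref{eq:T} yield $\EE\,\Xi(y)^2\le c\tau^2$. Since $|\partial_yp_y(x)|\le c(1+x)e^{-x}/k$ for $x\le\ell$, we also get $|b'|\le c\eta\sqrt\ell\le\frac14$.

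Extend $b$ continuously by constants and set $\Gamma(y)=y+b(y)$. This increasing bijection of $\mathbb R$ is the common part of the errors, and it has no effect on order relations. So $\Delta_q$ is unchanged if $\hat y,\hat Y,\hat Y_q$ are replaced by their images $y^*,Y^*,Y_q^*$ under $\Gamma^{-1}$.

\emph{Step 2: the covariate value.} Put $w=|y^*-y|$. For fixed $y\in I$ and a uniformly distributed direction we claim that
\begin{equation}\label{eq:w}
\EE\min\{1,w\}\le c\tau',\qquad\text{where }\tau'=\tau\text{ for }\Lo\text{ and }\tau'=\tau+k\ell a/g\text{ for }\Lc .
\end{equation}
Indeed, all $x_j$ are at most $x_0$ except with probability $ck\eta^2\le c\tau$, and then $\sum_jT_j(x_j)=\Gamma(y)+\Xi(y)$. This settles $\Lo$.

For $\Lc$ we have $\hat y=\sum_jT_0(x_j)$ instead. Lemma \ref{lem:lin}(ii) applies to those $x\le x_0$ with $xe^{-x}\ge c\ell a/g$, for a large $c$. The other $x\le x_0$ have $p_y$-measure $O(\ell a/g)$. On the former set, $|T_0-T_j|\,p_y$ has integral at most
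\[
\frac{ca}g\int_{n^{-1/2}}^\ell\frac{\max\{x,\eta\}}x\dd x\le\frac{c\ell a}g .
\]
Summing over $j$ proves \eqref{eq:w}.

Call $\bu$ \emph{regular} if $y\in I$ and $w\le1$. The other points of the shell contribute at most $cg\tau'$. By Fubini's theorem the regular points contribute at most $\EE\Phi$. Here $\Phi\le2h$ is, for a given observation, the $\nu$-measure of the regular $\bu$ with
\[
\one\{Y^*<y^*\le Y_q^*\}\ne\one\{Y<y\le Y_q\}.
\]

\emph{Step 3: the observation.} We distinguish five cases.

(a) $Y>y_1$. Then $\Phi>0$ requires $Y^*\le y_1-h+1$, hence $\hat Y\le\Gamma(y_1)-h/2$. On the other hand, monotonicity gives
\[
\hat Y\ge\sum_jT_j(y_1S_j)\ge\Gamma(y_1)+\Xi(y_1)-\sum_jy_1S_j\one\{y_1S_j>x_0\}.
\]
By the inequalities of Chebyshev and Markov, both happen with probability at most $c\tau^2/h^2+ck\ell\eta^2/h$. The contribution to $\EE\Phi$ is at most $c\tau^2$.

(b) $Y\le y_1$ and $X_d>x_0$. By \eqref{eq:exp} the contribution is at most $ch\eta^2\le c\tau^2$.

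In the remaining cases $Y\le y_1$ and $X_d\le x_0$. By \eqref{eq:T}, the intervals $(Y,Y_q]$ and $(Y^*,Y_q^*]$ then have length at most $4\ell$, so $\Phi\le c\ell$.

(c) $y_1\max_jS_j>x_0$. The contribution is at most $c\ell k\eta^2\le c\tau^2$.

(d) $y_1\max_jS_j\le x_0$ and $Y<y_0$. Then $(Y,Y_q]$ misses $I$, and $\Phi>0$ requires $Y^*\ge y_0+h-1-4\ell$. This gives $\Gamma(y_0)+\Xi(y_0)\ge\hat Y\ge\Gamma(y_0)+h/2$. The contribution is at most $c\ell\tau^2/h^2\le c\tau^2$.

(e) $y_1\max_jS_j\le x_0$ and $Y\in I^*$. Now $\hat Y=\Gamma(Y)+\Xi(Y)$. If $q\ge X_d$, both intervals are empty. Otherwise \eqref{eq:T} controls both $T_d(X_d)-X_d$ and $\hat q-q$. Together with the bound on $b'$ this yields
\[
w':=|Y^*-Y|+|Y_q^*-Y_q|\le c\,|\Xi(Y)|+c\,\eta\sqrt\ell\,e^{X_d/2}.
\]
By \eqref{eq:exp} we have $\EE(e^{X_d};Y\le y_1,X_d\le x_0)\le c\ell$. So, by the Cauchy--Schwarz inequality, the integral of $w'$ over the event (e) is at most $cg\tau+c\eta\ell\sqrt g\le c\ell^3\rho$.

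The two indicators can differ only if $y$ is within $2\max\{w,w'\}$ of $Y$ or $Y_q$. Markov's inequality and \eqref{eq:w} therefore give
\[
\Phi\le8w'+4\int_0^2\min\{1,c\tau'/t\}\dd t\le8w'+c\ell\tau' ,
\]
where we used $\tau'\ge n^{-1/2}$. The contribution of (e) is at most $c\ell^3\rho+c\ell g\tau'$.

Altogether the integral is at most $c(\tau^2+\ell^3\rho+\ell g\tau')$, and \eqref{eq:tau} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:high}]
On $\Omega_{v,n^4}$ we have $zn^{-4}\le y\le zn^5$, so this set is covered by $c\ell^2$ shells. Lemmata \ref{lem:red} and \ref{lem:shell}, together with $\PP(\mathcal G)\ge1-1/n$, give $\EE\Lo\le c\ell^6\rho$ and $\EE\Lc\le c\ell^6\rho+c\ell^4ka$. It remains to insert $a=c\sqrt{\ell/n}$ and $\rho=a\sqrt k$.
\end{proof}

\section{Lower bounds}
The following bounds apply to all estimators, whether based on ranks or not.

\begin{Th}\label{th:lower}
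For all $n,d\ge2$,
\[
\mathcal R_{\mathrm{obs}}(n,d)\ge\frac1c\min\Big\{1,\sqrt{\frac dn}\Big\},\qquad\mathcal R_{\mathrm{cop}}(n,d)\ge\frac1c\min\Big\{1,\frac{d\log n}{\sqrt n}\Big\}.
\]
\end{Th}

In both proofs the observations are copies of $-(X_1,\ldots,X_d)$, which has continuous marginals and copula $C$. We use the following standard fact. If two laws have $\chi^2$-divergence at most $1/n$, then by Pinsker's inequality their $n$-fold products have total variation distance at most $1/\sqrt2$. For non-negative statistics $L,L'$ and a constant $s$, consequently,
\begin{equation}\label{eq:lecam}
L+L'\ge s\quad\text{implies}\quad\EE L+\EE'L'\ge s/4 .
\end{equation}

\begin{proof}[Proof of the first bound]
Let $\kappa=\frac12\min\{1,\sqrt{k/n}\}$ and $r_i=e^{i/k}$. For $\omega\in\{-1,1\}^k$ let $R$ take the values $r_{2j-1}$ and $r_{2j}$, $j\le k$, with probabilities $(1+\kappa\omega_j)/(4k)$ and $(1-\kappa\omega_j)/(4k)$, and each of $r_{2k+1},\ldots,r_{4k}$ with probability $1/(4k)$. Denote the resulting law by $\PP_\omega$, and the law for $\kappa=0$ by $\PP_0$. Then $\PP_\omega\ge\PP_0/2$. Two laws differing in one sign have $\chi^2$-divergence at most $4\kappa^2/k\le1/n$.

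Consider the disjoint sets $A_j=\{(y,z):r_{2j-2}<y<r_{2j-1}<y+z<r_{2j}\}$, $j\le k$. On $A_j$,
\[
1-\frac{f(y+z)}{f(y)}=\frac{1+\kappa\omega_j}{1+\kappa\omega_j+(1-\kappa\omega_j)/e+Q},
\]
where $Q\in[0,1]$ does not depend on $\omega_j$. Changing $\omega_j$ changes this number by at least $\kappa/c$.

Next, $\PP_0(r_{2j-2}<Y<r_{2j-1})\ge(1-1/e)/(4k)$. For such $y$, the section of $A_j$ is an interval of length at least $1/k$ on which $z\le r_{2j}(1-e^{-2/k})$. There the density $\EE_0\,kR^{-1}(1-z/R)_+^{k-1}$ of $X_d$ is at least $k/c$, because $\PP_0(r_{2j}\le R\le e^4)\ge\frac12$. So $A_j$ has measure at least $1/(ck)$ under the product of the $\PP_0$-laws of $Y$ and $X_d$.

Let $L_j^\omega$ be the part of $\Lo$ coming from $A_j$ when $\PP_\omega$ is true. If $\omega,\omega'$ differ only in the $j$-th sign, we have shown that $L_j^\omega+L_j^{\omega'}\ge\kappa/(ck)$. Applying \eqref{eq:lecam}, averaging over $\omega$ and summing over $j$ gives the lower bound $\kappa/c$.
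\end{proof}

\begin{proof}[Proof of the second bound]
Let $\psi_*(x)=e^{-x}(1+2^{-k/2-1}\sin x)$. Then
\begin{equation}\label{eq:star}
(-1)^j\psi_*^{(j)}(x)=e^{-x}\big(1+2^{(j-k)/2-1}\sin(x-j\pi/4)\big)>0,\qquad0\le j\le d .
\end{equation}
Hence $(1-p)\psi_*(x)+pe^{-x/T}$ induces a copula in $\mathcal C_{ar}^d$. Let $C$ and $C'$ correspond to $p=\frac12$ and $p=\frac12-\gamma$, with covariate laws $\mu,\mu'$. We claim that there are absolute constants $\gamma_0,c_0\in(0,\frac14)$ with the following property. If $\gamma\le\gamma_0$ and $k\gamma\log(1/\gamma)\le c_0$, then for large $T$
\begin{equation}\label{eq:sep}
\iint|K_C(\bu,[0,v])-K_{C'}(\bu,[0,v])|\dd(\mu\wedge\mu')(\bu)\dd v\ge k\gamma\log(1/\gamma)/c .
\end{equation}

As $T\to\infty$, the kernels and the densities of $\mu,\mu'$ converge at all points with coordinates in $(\frac12,1)$. The limits are given by the same formulas applied to $p+(1-p)\psi_*$. By Fatou's lemma it suffices to prove \eqref{eq:sep} for these limits, integrating over $(\frac12,1)^d$.

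By \eqref{eq:star}, the limiting densities are within absolute factors of $(1-p)^{1-k}$. As $k\gamma\le1$, they are within absolute factors of each other. In the coordinates $u_j=\frac12+\frac12\psi_*(x_j)$, the measure $\mu\wedge\mu'$ therefore has density at least $e^{-y}/c$. So we may treat $x_1,\ldots,x_k$ as independent standard exponential variables.

The point with coordinate $x$ for $C$ has coordinate $x-D(x)$ for $C'$, where
\[
\psi_*(x-D(x))=\frac{\psi_*(x)+2\gamma}{1+2\gamma}.
\]
Since $\frac13\le|\psi_*'|/\psi_*\le3$, we have $0\le D(x)\le c\gamma e^x$ for all $x$, and $D(x)\ge\gamma e^x/c$ for $1\le x\le\log(1/\gamma)$. With $\Sigma=\sum_jD(x_j)$, the two kernels are $\Lambda(y,z)$ and $\Lambda(y-\Sigma,z-D(z))$, where
\[
\Lambda(y,z)=e^{-z}\,\frac{2+\sin(\vartheta+z)}{2+\sin\vartheta},\qquad\vartheta=y-k\pi/4 .
\]
In the basis $e^{-z},e^{-z}\cos z,e^{-z}\sin z$, the function $\Lambda(y,\cdot)$ has coefficients $(2,\sin\vartheta,\cos\vartheta)/(2+\sin\vartheta)$. These determine $(\sin\vartheta,\cos\vartheta)$ in a Lipschitz way. By equivalence of norms in dimension three,
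\[
\int_0^1|\Lambda(y,z)-\Lambda(y-\Sigma,z)|\dd z\ge\Sigma/c\qquad\text{if }\Sigma\le3 .
\]
For $z\le1$ the measures $\mathrm dv$ and $\mathrm dz$ are comparable, and the shift by $D(z)$ has an effect of $O(\gamma)$. So the limiting integral is at least $\EE(\Sigma;\Sigma\le3)/c-c\gamma$.

We have $\EE\min\{D(x_1),2\}\le c\gamma\log(1/\gamma)$. For small $c_0$ it follows that $\sum_{i\ne j}D(x_i)\le2$ with probability at least $\frac12$. For small $\gamma_0$ we have $D\le1$ on $[1,\frac12\log(1/\gamma)]$. Independence gives
\[
\EE(\Sigma;\Sigma\le3)\ge\frac k2\int_1^{\frac12\log(1/\gamma)}D(x)e^{-x}\dd x\ge k\gamma\log(1/\gamma)/c ,
\]
and \eqref{eq:sep} follows after decreasing $\gamma_0$.

The two laws of the observations are mixtures of the same two components, so their $\chi^2$-divergence is at most $4\gamma^2$. Choose the largest $\gamma\le\gamma_0/\sqrt n$ with $k\gamma\log(1/\gamma)\le c_0$. Then \eqref{eq:lecam} and \eqref{eq:sep} give the assertion.
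\end{proof}

\begin{Rem}\label{rem:sharp}
The two mixtures can be coupled so as to agree with probability $1-\gamma$, and their inverse generators differ by at most $\gamma$. Hence $C$ and $C'$ have Prokhorov distance at most $\gamma$. Taking a maximal coupling of $\mu$ and $\mu'$, inequality \eqref{eq:sep} shows that the order $\gamma\log(1/\gamma)$ in Theorem \ref{th:stab} cannot be improved in any dimension.
\end{Rem}

\section{Consequences for sample sizes and dependence measures}
Combining Theorems \ref{th:fixed}, \ref{th:high} and \ref{th:lower} gives the following.

\begin{Cor}
For fixed $d$, the risk $\mathcal R_{\mathrm{cop}}(n,d)$ is exactly of order $\log n/\sqrt n$. If $d$ depends on $n$, then
\begin{enumerate}
\item[(i)] $\mathcal R_{\mathrm{obs}}(n,d)\to0$ holds if $d\log^{14}n=o(n)$, and only if $d=o(n)$;
\item[(ii)] $\mathcal R_{\mathrm{cop}}(n,d)\to0$ holds if $d^2\log^{14}n=o(n)$, and only if $d^2\log^2n=o(n)$.
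\end{enumerate}
\end{Cor}

The gap between (i) and (ii) is caused by the unknown marginals. If they are known, the data can be transformed to uniform marginals, and then $\hat P$ estimates $K_C$ with risk at most $c\sqrt{d/n}\,\log^7n$.

We finally return to the dependence measures of \cite{T11} and \cite{DSS}, which motivated \cite{KFT}. Their versions for several covariates, introduced in \cite{GJT} and \cite{AC}, are
\begin{align*}
\zeta_1(C)&=3\iint|K_C(\bu,[0,v])-v|\dd\mu(\bu)\dd v,\\
r(C)&=6\iint(K_C(\bu,[0,v])-v)^2\dd\mu(\bu)\dd v .
\end{align*}
Given $2n$ observations, compute $\hat K$ and the $\hat H_j$ from the first $n$. Define $\hat\zeta_1$ and $\hat r$ by replacing $K_C$ with $\hat K$, and $\mu$ with the empirical distribution of the vectors $(\hat H_j(Z_{ij}))_{j\le k}$, $n<i\le2n$.

\begin{Cor}
For all $n,d\ge2$, all continuous marginals and all $C\in\mathcal C_{ar}^d$,
\[
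\EE|\hat\zeta_1-\zeta_1(C)|+\EE|\hat r-r(C)|\le\frac c{\sqrt n}\min\big\{\sqrt d\,\log^7n,\ d^{7/2}\log n\big\}.
\]
\end{Cor}
\begin{proof}
Given the first $n$ observations, both estimators are averages of $n$ independent bounded variables. Both integrands are Lipschitz in the value of the kernel, and replacing $[0,v]$ by $[0,G_d(v)]$ in $\hat K$ costs $O(\eps)$. So the conditional biases are at most $c(\Lo+\eps)$. Now apply \eqref{eq:eps} and Theorems \ref{th:fixed} and \ref{th:high}.
\end{proof}

We have not tried to optimize the exponent $7$. The exact logarithmic factors remain open for $\mathcal R_{\mathrm{obs}}$, and for $\mathcal R_{\mathrm{cop}}$ in growing dimension.

\end{document}
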